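# Geometric constraints in Banach spaces without Robinson's condition: a Lipschitzian Ekeland principle, implicit functions, and sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasinormality is known to yield an error bound for a system $x\in\Omega$, $F(x,p)\in\Lambda$, where $x$ lies in a Banach space and $F$ is Lipschitzian with finite dimensional values. We show that it yields an implicit function theorem. We assume that $\Omega$ is closed and convex, that $\Lambda$ is a finite union of closed convex sets, and that $F$ is strictly differentiable in $x$ or, more generally, approximately convex along the normals to these sets. If $\Lambda$ is convex, quasinormality with respect to $x$ allows the feasible point in the error bound to be chosen as a Lipschitzian function of $(x,p)$. For a union, finitely many such functions suffice. If the decision space is finite dimensional, or if $F$ is strictly differentiable in $x$ and there is no abstract constraint, this conclusion is equivalent to the uniform error bound itself. In these two cases, for objectives of the corresponding regularity, a local minimizer also continues into Lipschitzian branches of feasible, approximately stationary points, with no second order condition. The main tool is a form of Ekeland's principle, for nearly convex functions of finitely many variables, in which the Ekeland point depends on the function in a Lipschitzian way.

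**Key Words.** geometric constraints, quasinormality, error bound, implicit function, Lipschitzian selection, Ekeland's principle, sensitivity.

**2020 Mathematics Subject Classification.** 49J53, 47J07, 54C65, 90C30, 90C31.

## 1 Introduction

Throughout, $\mathbb X$ is a real Banach space, $\mathbb Y$ is a Euclidean space with orthonormal basis $\{e_1,\dots,e_m\}$, and $(\mathbb P,\varrho)$ is a metric space. We consider the parametric mathematical program with geometric constraints

$$(\mathrm{MPGC}_p)\qquad \min_{x\in\Omega}\ f(x,p)\quad\text{s.t.}\quad F(x,p)\in\Lambda ,$$

where $\Omega\subseteq\mathbb X$ and $\Lambda\subseteq\mathbb Y$ are closed. Its feasible region is denoted by $\mathcal X(p)$. We fix $z^*=(x^*,p^*)$ with $x^*\in\mathcal X(p^*)$, and suppose that $f$ and $F$ are Lipschitzian near $z^*$.

When $F$ is smooth, $\Lambda$ is convex and $\Omega=\mathbb X$, the classical theory draws two conclusions from Robinson's constraint qualification. The first [21] is the *uniform error bound*

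$$\operatorname{dist}_{\mathcal X(p)}(x)\le\kappa\operatorname{dist}_\Lambda(F(x,p))\qquad\text{for all }(x,p)\in\Omega\times\mathbb P\text{ near }z^*, \tag{1.1}$$

also called Robinson stability [14]. The second is an implicit function, that is, a well behaved single-valued selection of $\mathcal X(\cdot)$; see [9, 10].

Robinson's condition often fails, and much work has gone into obtaining error bounds without it. Guo, Ye and Zhang [15] proved that quasinormality, a condition derived from the enhanced Fritz John theorem [8], suffices for Lipschitzian data in any Banach space. Weaker directional conditions followed [4, 6]. These results retain the first conclusion and give up the second. They find a feasible point separately for each initial point, typically by Ekeland's principle, and nothing relates the points found for different data.

We show that the second conclusion survives as well.

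**Definition 1.1** The constraint system has a *Lipschitzian error bound with $M$ branches* at $z^*$ if there are $\kappa>0$, a neighborhood $\mathcal U$ of $z^*$ in $\Omega\times\mathbb P$, and Lipschitzian maps $R_1,\dots,R_M:\mathcal U\to\mathbb X$ such that, for each $(x,p)\in\mathcal U$, some index $\nu$ satisfies

$$R_\nu(x,p)\in\mathcal X(p),\qquad \|R_\nu(x,p)-x\|\le\kappa\operatorname{dist}_\Lambda(F(x,p)).$$

With one branch $R$, the map $R(x_0,\cdot)$ is a Lipschitzian implicit function through any feasible $(x_0,p_0)$ near $z^*$, and $R(\cdot,p)$ is a local Lipschitzian retraction onto $\mathcal X(p)$.

Our standing assumption (A), stated in Section 2, requires that $\Omega$ be convex, that $\Lambda$ be a finite union of closed convex sets, and that $F$ be approximately convex in $x$ along their normals. It covers smooth nonlinear, conic, semidefinite and scalar complementarity constraints, as well as nonsmooth weakly convex inequalities. It does not cover arbitrary Lipschitzian mappings or semidefinite complementarity constraints. Under (A) we prove the following.

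1. Quasinormality with respect to $x$ implies a Lipschitzian error bound in every Banach space, with one branch if $\Lambda$ is convex (Theorem 4.1).
2. Suppose that $\mathbb X$ is finite dimensional, or that $\Omega=\mathbb X$ and $F$ is strictly differentiable in $x$. Then (1.1) alone gives the same conclusion, so it is the exact hypothesis (Theorem 5.1).
3. In these two cases, if (1.1) holds and $f$ is respectively approximately convex or strictly differentiable in $x$, a local minimizer continues into Lipschitzian branches of feasible points that are stationary up to any prescribed tolerance (Theorem 6.1).

There are two obstacles. The first is that the usual proof, which selects a solution of the linearized system and applies a fixed point theorem, is unavailable. The system $F(x)=(x,x+x^2)=0$ is quasinormal at $0$, yet $F(x)+\nabla F(0)d=0$ has no solution for $x\ne0$. The feasible regions may also be thin and nonconvex, so the Steiner point [2, Chapter 9] need not belong to them. Applying it repeatedly on smaller scales loses a factor in the Lipschitz constant at each step. We construct instead a Lipschitzian Ekeland point in a bounded number of steps.

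The second obstacle is that even a closed subspace of a Banach space need not be a Lipschitzian retract [17]. Here quasinormality does more than an error bound can: it confines the correction to finitely many directions.

The closest earlier results known to us are these. Continuous calm selections exist under metric regularity with convex values [9] and under Clarke's rank condition [1]. Nearly convex sets admit continuous selections and retractions [5, 18]. A fixed prox-regular set in a Hilbert space has a locally Lipschitzian metric projection [20]. Smooth feasible paths under the basic constraint qualification are studied in [16]. Parametric variational principles for convex functions give continuous dependence [13, 24]. We know of no Lipschitzian form of these principles, and of no derivation of a Lipschitzian implicit function from (1.1) alone for nonconvex feasible regions. Our construction starts from Sellke's functional Steiner point [23]. Lowering the dimension by slicing across a long direction is a familiar idea in the convex selection problem [12].

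Section 2 collects preliminary facts. Section 3 proves the variational principle. Section 4 treats quasinormality, Section 5 treats the error bound and gives examples, and Section 6 deals with sensitivity.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$, $\mathcal N$ for the normal cone of convex analysis, $\mathcal N^L$ for the limiting normal cone, and $\partial^a$ for Ioffe's approximate subdifferential. We use two properties of $\partial^a$ for locally Lipschitzian functions: it contains the Fréchet subdifferential, and $\partial^a(\varphi_1+\varphi_2)\subseteq\partial^a\varphi_1+\partial^a\varphi_2$; see [15, Section 2].

A function $H$ on a convex set is *$\epsilon$-convex* if

$$H((1-t)u+tv)\le(1-t)H(u)+tH(v)+\epsilon t(1-t)\|u-v\|$$

for all $u,v$ in that set and all $t\in[0,1]$. Following [19], we call $\varphi(x,p)$ *approximately convex in $x$* if, for every $\epsilon>0$, there is a ball around $x^*$ on which $\varphi(\cdot,p)$ is $\epsilon$-convex for all $p$ near $p^*$. The mapping $F$ is *strictly differentiable in $x$*, with derivative $A$, if for every $\epsilon>0$

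$$\|F(x,p)-F(x',p)-A(x-x')\|\le\epsilon\|x-x'\|$$

whenever $(x,p)$ and $(x',p)$ are close enough to $z^*$.

A *box* in $\mathbb R^n$ is a product of $n$ nondegenerate compact intervals, and is a point if $n=0$. We denote by $\mathcal F(Q,K,\epsilon)$ the set of $K$-Lipschitzian $\epsilon$-convex functions on a box $Q$, with the supremum norm $\|\cdot\|_\infty$.

**Proposition 2.1**

(i) *An $\epsilon$-Lipschitzian function is $2\epsilon$-convex. Adding a convex function, or taking a finite-valued supremum, preserves $\epsilon$-convexity. Composition with a $C$-Lipschitzian affine map replaces $\epsilon$ by $C\epsilon$.*

(ii) *If $H\in\mathcal F(Q,K,\epsilon)$ and $a$ is a random point of $Q$, then $H(\mathbb Ea)\le\mathbb EH(a)+\epsilon\,\mathbb E|a-\mathbb Ea|$.*

**Proof.** Part (i) follows directly from the definition. At an interior point $w$ where $H$ is differentiable, letting $t\downarrow0$ in the definition gives

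$$H(u)\ge H(w)+\langle\zeta,u-w\rangle-\epsilon|u-w|\qquad\forall u\in Q,$$

with $\zeta=\nabla H(w)$. Such points are dense and the gradients are bounded, so a vector $\zeta$ with this property exists at every $w\in Q$. Take $w=\mathbb Ea$ and $u=a$, and average. ■

**Assumption (A).** The set $\Omega$ is convex, and $\Lambda=\Lambda_1\cup\dots\cup\Lambda_J$ with closed convex sets $\Lambda_j$. For every $\epsilon>0$ there are a ball $U$ around $x^*$ and neighborhoods $V$ of $p^*$ and $O$ of $F(z^*)$ such that $\langle\eta,F(\cdot,p)\rangle$ is $\epsilon$-convex on $U$ whenever

$$p\in V,\qquad\|\eta\|\le1,\qquad\eta\in\mathcal N_{\Lambda_j}(y)\ \text{ for some }j\text{ and some }y\in\Lambda_j\cap O.$$

Pieces that miss $F(z^*)$ play no role near $z^*$, and we discard them. We take $J=1$ when $\Lambda$ is convex. Put

$$\psi_j(x,p):=\operatorname{dist}_{\Lambda_j}(F(x,p)),\qquad\psi:=\min_j\psi_j=\operatorname{dist}_\Lambda\circ F .$$

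By Proposition 2.1(i), the requirement on $F$ in (A) holds if $F$ is strictly differentiable in $x$. It also holds for a system $h=0$, $g\le0$ in which $h$ is strictly differentiable in $x$ and the active components of $g$ are approximately convex in $x$.

**Proposition 2.2** *Under (A), each $\psi_j$ is approximately convex in $x$.*

**Proof.** Let $x_t=(1-t)x_0+tx_1$, with $(x_0,p)$ and $(x_1,p)$ near $z^*$. The projection $y$ of $F(x_t,p)$ onto $\Lambda_j$ is near $F(z^*)$. There is $\eta\in\mathcal N_{\Lambda_j}(y)$ with $\|\eta\|\le1$ and $\psi_j(x_t,p)=\langle\eta,F(x_t,p)-y\rangle$. The function $\langle\eta,F(\cdot,p)-y\rangle$ is $\epsilon$-convex, lies below $\psi_j(\cdot,p)$, and agrees with it at $x_t$. This gives the required inequality at $x_t$. ■

## 3 A Lipschitzian Ekeland principle

We call $w\in Q$ a *$\theta$-Ekeland point* of $H:Q\to\mathbb R$ if

$$H(w)\le H(u)+\theta|u-w|\qquad\forall u\in Q.$$

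Ekeland's principle [11] reaches such a point from any $v$ while decreasing $H$ at rate $\theta$. The next theorem shows that, at any smaller rate, the point can be chosen as a Lipschitzian function of $H$ and $v$. Even for convex $H$ the Ekeland points need not form a convex set, so averaging them is not enough.

**Theorem 3.1** *Let $n\ge0$, $K>0$ and $0<\alpha<\theta$. There are $\epsilon>0$ and $L>0$, depending only on these numbers, with the following property. For every box $Q\subseteq\mathbb R^n$ there is a map $W:\mathcal F(Q,K,\epsilon)\times Q\to Q$ such that $w=W(H,v)$ satisfies:*

(i) *$H(w)+\alpha|w-v|\le H(u)+\theta|u-v|$ for all $u\in Q$; in particular, $H(w)+\alpha|w-v|\le H(v)$;*

(ii) *$w$ is a $\theta$-Ekeland point of $H$;*

(iii) *$|W(H,v)-W(H',v')|\le L(\|H-H'\|_\infty+|v-v'|)$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $n\ge1$, and assume the theorem in dimension $n-1$ for all values of the other parameters.

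*Step 1: reduction.* Put $\beta=(\theta+\alpha)/2$, $\tau=(\theta-\alpha)/2$ and $K'=K+\beta$. It suffices to construct a Lipschitzian map $S:\mathcal F(Q,K',\epsilon)\to Q$, with constants independent of $Q$, such that $S(H)$ is a $\tau$-Ekeland point of $H$. Indeed, set

$$W(H,v):=S(H+\beta|\cdot-v|).$$

Then (iii) holds, and $w=W(H,v)$ satisfies

$$H(w)+\beta|w-v|\le H(u)+\beta|u-v|+\tau|u-w|\qquad\forall u\in Q.$$

Inserting $|u-w|\le|u-v|+|w-v|$ gives (i). Inserting $|u-v|\le|u-w|+|w-v|$ gives (ii).

To construct $S$, define

$$\theta_n=\frac{\tau}{30n},\qquad\theta_j=\frac{\theta_{j+1}}{60n}\quad(1\le j<n),\qquad\delta=\frac{\theta_1}{32n}.$$

Choose $\epsilon\in(0,\delta]$ so small that the theorem applies in dimension $n-1$ with parameters $(K',\theta_j/2,\theta_j)$ for every $j$. Let $H\in\mathcal F(Q,K',\epsilon)$.

*Step 2: the initial point.* The function

$$H^*(\xi):=\max_{u\in Q}\{\langle\xi,u\rangle-H(u)\}$$

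is convex and Lipschitzian on $\mathbb R^n$. For almost every $\xi$ it is differentiable, and the maximum is then attained at $a_\xi:=\nabla H^*(\xi)$. If $|\xi|\le\delta$, the point $a_\xi$ is a $\delta$-Ekeland point of $H$.

Let $\xi$ be uniformly distributed on the ball of radius $\delta$, and put

$$w^0:=\mathbb Ea_\xi\in Q,\qquad\rho:=\mathbb E|a_\xi-w^0|.$$

By the divergence theorem, $w^0$ is $n/\delta$ times the average of $H^*(\delta\omega)\omega$ over the unit sphere. Hence $H\mapsto w^0$ is $(n/\delta)$-Lipschitzian. This is the functional Steiner point of [23].

*Step 3: one sweep through the coordinate slices.* For $j=1,\dots,n$, restrict $H$ to the slice

$$\{u\in Q\mid u_j=w^{j-1}_j\}.$$

Identify this slice with the fixed box obtained from $Q$ by deleting its $j$th factor. Apply the induction hypothesis, with parameters $(K',\theta_j/2,\theta_j)$, to the restriction and the initial point $w^{j-1}$. Call the result $w^j$. Then $w^j$ is a $\theta_j$-Ekeland point of the restriction, and

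$$H(w^j)+\tfrac12\theta_j|w^j-w^{j-1}|\le H(w^{j-1}). \tag{3.1}$$

Moving the slice by $s$ changes the restriction by at most $K'|s|$ in the supremum norm. So $w^j$ is a Lipschitzian function of $(H,w^{j-1})$. Consequently $S(H):=w^n$ is Lipschitzian, with a constant independent of $Q$.

It remains to prove that $w^n$ is a $\tau$-Ekeland point. By (3.1), if $w^{j-1}$ is a $\gamma$-Ekeland point of $H$ on $Q$ for some $\gamma<\theta_j/2$, then $w^{j-1}=w^j=\dots=w^n$. If $\rho=0$, then $w^0$ is a $\delta$-Ekeland point and we are done. Assume that $\rho>0$.

*Step 4: the sweep moves the point very little.* Summing (3.1) and using Proposition 2.1(ii), we obtain for each $j$

$$\begin{aligned}
H(w^j)+\tfrac12\theta_1|w^j-w^0|&\le H(w^0)\le\mathbb EH(a_\xi)+\epsilon\rho\\
&\le H(w^j)+\delta\,\mathbb E|a_\xi-w^j|+\epsilon\rho\\
&\le H(w^j)+\delta|w^j-w^0|+2\delta\rho .
\end{aligned}$$

Since $\theta_1/2-\delta\ge8n\delta$, it follows that

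$$|w^j-w^0|\le\frac{\rho}{4n}. \tag{3.2}$$

*Step 5: one of the slices has Ekeland points well on both sides.* Choose $j$ with $\mathbb E|(a_\xi-w^0)_j|\ge\rho/n$, and write $w=w^j$. The variable $(a_\xi-w^0)_j$ has mean zero, so its positive and negative parts each have mean at least $\rho/(2n)$. By (3.2),

$$\mathbb E\big(w_j-(a_\xi)_j\big)^+\ge\frac{\rho}{4n},\qquad\mathbb E|a_\xi-w|<2\rho .$$

Hence there is a $\delta$-Ekeland point $a$ of $H$ with

$$|a-w|<8n\,(w_j-a_j). \tag{3.3}$$

In the same way there is a $\delta$-Ekeland point $b$ with $|b-w|<8n(b_j-w_j)$.

Let $u\in Q$ with $u_j>w_j$. The segment from $u$ to $a$ meets the $j$th slice at $y=(1-t)u+ta$, where $t\in(0,1)$ and $t(w_j-a_j)=(1-t)(u_j-w_j)$. From (3.3) we get

$$t|a-w|\le8n(1-t)|u-w|,$$

and therefore

$$|y-w|\le(1+8n)(1-t)|u-w|,\qquad t|u-a|\le(1+8n)|u-w|.$$

Since $w$ is a $\theta_j$-Ekeland point on the slice and $H$ is $\epsilon$-convex,

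$$H(w)\le(1-t)H(u)+tH(a)+\epsilon t(1-t)|u-a|+\theta_j|y-w|.$$

Substitute $H(a)\le H(w)+\delta|a-w|$, subtract $tH(w)$, and divide by $1-t$. This gives

$$H(w)-H(u)\le\big[8n\delta+(1+8n)(\epsilon+\theta_j)\big]|u-w|\le26n\theta_j|u-w|.$$

For $u_j<w_j$ we use $b$ in place of $a$, and for $u_j=w_j$ the estimate is already known. Thus $w^j$ is a $26n\theta_j$-Ekeland point of $H$ on all of $Q$. We have $26n\theta_j\le\tau$, and $26n\theta_j<\theta_{j+1}/2$ if $j<n$. Hence $w^n=w^j$, and this point is a $\tau$-Ekeland point. ■

The index $j$ in Step 5 may depend discontinuously on $H$. This does no harm, because it enters only the verification and not the definition of $S$.

For a minimum of finitely many functions, finitely many maps suffice.

**Theorem 3.2** *Let $n\ge0$, $J\ge1$ and $K,\theta>0$. There are $\epsilon,\alpha,L>0$, depending only on these numbers, with the following property. For every box $Q\subseteq\mathbb R^n$ there are finitely many $L$-Lipschitzian maps*

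$$W_\nu:\mathcal F(Q,K,\epsilon)^J\times Q\to Q$$

*such that, for all $(H_1,\dots,H_J,v)$, one of the points $w=W_\nu(H_1,\dots,H_J,v)$ is a $\theta$-Ekeland point of $H:=\min_jH_j$ and satisfies*

$$H(w)+\alpha|w-v|\le H(v).$$

*One map suffices if $J=1$.*

**Proof.** The case $J=1$ is Theorem 3.1. In general put $\theta_l=2^{l-J-1}\theta$ for $1\le l\le J+1$, and let $W^l$ be the map of Theorem 3.1 with parameters $(K,\theta_l/2,\theta_l)$. To each sequence $\nu=(j_1,\dots,j_k)$ of distinct indices, $0\le k\le J$, associate the map $W_\nu:=w^k$, where

$$w^0=v,\qquad w^l=W^l(H_{j_l},w^{l-1}).$$

These maps are Lipschitzian.

For given data we choose the sequence recursively. If $w^{l-1}$ is a $\theta$-Ekeland point of $H$, we stop. Otherwise there are $u^l\in Q$ and an index $j_l$ with

$$H_{j_l}(u^l)+\theta|u^l-w^{l-1}|<H(w^{l-1}). \tag{3.4}$$

For $l\le J$, Theorem 3.1(i) with $u=u^l$ then gives

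$$H(w^l)+\tfrac12\theta_l|w^l-w^{l-1}|\le H(w^{l-1}). \tag{3.5}$$

Let $l<k\le J+1$ be two stages reached by the recursion. Add (3.4) at stage $k$ to (3.5) at the stages strictly between $l$ and $k$. Since $\theta_{l+1}/2=\theta_l$, we find

$$H_{j_k}(u^k)+\theta_l|u^k-w^l|<H(w^l)\le H_{j_l}(w^l)\le H_{j_l}(u^k)+\theta_l|u^k-w^l|.$$

Thus $j_k\ne j_l$. The recursion therefore stops after at most $J$ steps, and (3.5) gives the assertion with $\alpha=\theta_1/2$. ■

As a first consequence, the Steiner selection theorem extends to nonconvex sets. In the spirit of [3], call a closed set $C\subseteq\mathbb R^n$ *$\gamma$-subsmooth* if

$$\langle u-y,y'-y\rangle\le\gamma|u-y||y'-y|$$

whenever $y'\in C$ and $y$ is a nearest point of $C$ to $u$.

**Corollary 3.1** *For each $n$ there are $\gamma,L>0$ with the following property. For every box $Q\subseteq\mathbb R^n$ there is a map $R(v,C)\in C$, defined for $v\in Q$ and nonempty closed $\gamma$-subsmooth sets $C\subseteq Q$, such that $|R(v,C)-v|\le4\operatorname{dist}_C(v)$ and $R$ is $L$-Lipschitzian in $v$ and in the Hausdorff distance.*

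**Proof.** Apply Theorem 3.1 with $K=1$, $\alpha=1/4$ and $\theta=1/3$, and put $\gamma=\min\{\epsilon/2,1/3\}$. Let $H_C$ be the supremum of all functions in $\mathcal F(Q,1,\epsilon)$ that lie below $\operatorname{dist}_C$. Then $H_C$ is nonnegative and belongs to $\mathcal F(Q,1,\epsilon)$, and $\|H_C-H_{C'}\|_\infty$ is at most the Hausdorff distance of $C$ and $C'$.

Let $y$ be a nearest point of $C$ to $u_0\in Q\setminus C$, and let $\zeta=(u_0-y)/|u_0-y|$. The function

$$u\mapsto\frac{\langle\zeta,u-y\rangle-\gamma|u-y|}{1+\gamma}$$

belongs to $\mathcal F(Q,1,\epsilon)$ and is nonpositive on $C$, so it lies below $\operatorname{dist}_C$. Evaluating at $u_0$ shows that $\frac12\operatorname{dist}_C\le H_C\le\operatorname{dist}_C$.

For $w=R(v,C):=W(H_C,v)$, property (ii) gives $H_C(w)\le\frac13\operatorname{dist}_C(w)$. Hence $w\in C$. The other assertions follow from (i) and (iii). ■

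## 4 Implicit functions under quasinormality

Write $\eta_i=\langle\eta,e_i\rangle$ and $F_i=\langle F,e_i\rangle$.

**Definition 4.1** The point $z^*$ is *quasinormal with respect to $x$* if there is no nonzero $\eta\in\mathcal N^L_\Lambda(F(z^*))$ with both of the following properties:

(1) $0\in\sum_{i=1}^m\partial^a\big(\eta_iF_i(\cdot,p^*)\big)(x^*)+\mathcal N_\Omega(x^*)$;

(2) some sequence $(x^k,p^k,y^k,\eta^k)$ in $\Omega\times\mathbb P\times\Lambda\times\mathbb Y$ tends to $(x^*,p^*,F(z^*),\eta)$ and satisfies

$$\eta^k\in\mathcal N^L_\Lambda(y^k),\qquad\eta_i\big(F_i(x^k,p^k)-y^k_i\big)>0\ \text{ whenever }\eta_i\ne0.$$

When $\mathbb P$ is a single point, this is Definition 4.2(c) of [15] for convex $\Omega$. It differs from Definition 6.1 of [15], where the subdifferential is taken in $(x,p)$. That condition concerns the graph of $\mathcal X$ and allows $\mathcal X(p)$ to be empty.

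**Theorem 4.1** *Suppose that (A) holds and that $z^*$ is quasinormal with respect to $x$. Then the constraint system has a Lipschitzian error bound at $z^*$ with finitely many branches. If $\Lambda$ is convex, one branch suffices.*

**Proof.** *Step 1: finitely many descent directions.* Let $\Sigma$ be the set of all limits of vectors

$$\eta^k=\frac{F(z^k)-y^k}{\|F(z^k)-y^k\|},$$

where $z^k\to z^*$ in $\Omega\times\mathbb P$, $F(z^k)\notin\Lambda$, and $y^k$ is a nearest point of $\Lambda$ to $F(z^k)$. It is a compact set of unit vectors. If it is empty, all points of $\Omega\times\mathbb P$ near $z^*$ are feasible and we take $R(x,p)=x$.

Let $\eta\in\Sigma$. Each $\eta^k$ is a proximal normal to $\Lambda$ at $y^k$. Hence $\eta\in\mathcal N^L_\Lambda(F(z^*))$, and property (2) of Definition 4.1 holds along a tail of the sequence. So property (1) fails. Moreover, a subsequence of $\{y^k\}$ lies in a single piece $\Lambda_j$, which gives $\eta\in\mathcal N_{\Lambda_j}(F(z^*))$. By (A), the function $\varphi_\eta:=\langle\eta,F\rangle$ is approximately convex in $x$.

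Consider the continuous sublinear function

$$\varphi_\eta^\circ(d):=\limsup_{(x,p)\to z^*,\ s\downarrow0}\frac{\varphi_\eta(x+sd,p)-\varphi_\eta(x,p)}{s}.$$

We claim that it is negative at some point of $\Omega-x^*$. Otherwise the convex sum rule provides $\xi\in-\mathcal N_\Omega(x^*)$ with $\xi\le\varphi^\circ_\eta$. For every $\epsilon>0$ and all small $d$, approximate convexity then yields

$$\langle\xi,d\rangle\le\varphi_\eta^\circ(d)\le\varphi_\eta(x^*+d,p^*)-\varphi_\eta(x^*,p^*)+\epsilon\|d\|.$$

So $\xi$ is a Fréchet subgradient of $\varphi_\eta(\cdot,p^*)$ at $x^*$. The sum rule for $\partial^a$ now gives property (1), a contradiction.

For fixed $d$, the number $\varphi_\eta^\circ(d)$ depends continuously on $\eta$. By compactness there are $\omega_1,\dots,\omega_N\in\Omega$ and $\sigma>0$ such that

$$\min_{1\le k\le N}\varphi^\circ_\eta(\omega_k-x^*)\le-2\sigma\qquad\forall\eta\in\Sigma. \tag{4.1}$$

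*Step 2: a finite dimensional problem.* For $z=(x,p)\in\Omega\times\mathbb P$ and $t\in[0,1/N]^N$ put

$$T(t,x):=x+\sum_{k=1}^Nt_k(\omega_k-x)\in\Omega,\qquad G_j(t,z):=\psi_j(T(t,x),p),\qquad G:=\min_jG_j.$$

Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. We claim that, for all $(t,z)$ near $(0,z^*)$,

$$G(t,z)>0\ \Longrightarrow\ \min_k\ \limsup_{s\downarrow0}\frac{G(t+sb_k,z)-G(t,z)}{s}<-\sigma. \tag{4.2}$$

Suppose that (4.2) fails along a sequence $(t^l,x^l,p^l)\to(0,x^*,p^*)$. Put $\tilde x^l=T(t^l,x^l)$. Let $y^l$ be a nearest point of $\Lambda$ to $F(\tilde x^l,p^l)$, and let $\eta^l$ be the corresponding unit vector. We may assume that $\eta^l\to\eta\in\Sigma$. Choose $k$ attaining the minimum in (4.1).

We have $\psi\le\|F-y^l\|$, with equality at $(\tilde x^l,p^l)$. Hence the $k$th upper limit in (4.2) is at most

$$\limsup_{s\downarrow0}\frac{\big\langle\eta^l,F(\tilde x^l+s(\omega_k-x^l),p^l)-F(\tilde x^l,p^l)\big\rangle}{s}.$$

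Since $F$ is Lipschitzian, replacing $\eta^l$ by $\eta$ and $\omega_k-x^l$ by $\omega_k-x^*$ changes this number by an amount that tends to zero as $l\to\infty$. Its upper limit in $l$ is therefore at most $\varphi^\circ_\eta(\omega_k-x^*)\le-2\sigma$. This contradiction proves (4.2).

*Step 3: selection.* Near $(0,z^*)$ the functions $G_j$ are Lipschitzian with a common constant $K$. Take $\epsilon$ and $\alpha$ from Theorem 3.2 for the parameters $(N,J,K,\sigma)$.

The map $T$ is affine in $t$. By Propositions 2.1 and 2.2, there is $r\in(0,1/N)$ such that, for all $z\in\Omega\times\mathbb P$ near $z^*$, the functions $G_j(\cdot,z)$ are $\epsilon$-convex on $Q=[0,r]^N$ and (4.2) holds on $Q$. Define

$$t_\nu(z):=W_\nu\big(G_1(\cdot,z),\dots,G_J(\cdot,z),0\big),\qquad R_\nu(x,p):=T(t_\nu(x,p),x).$$

These maps are Lipschitzian.

For each $z$, one of the points $t=t_\nu(z)$ is a $\sigma$-Ekeland point of $G(\cdot,z)$ on $Q$ and satisfies $\alpha|t|\le G(0,z)=\psi(z)$. If $z$ is close enough to $z^*$, then $|t|<r$, so $t+sb_k\in Q$ for every $k$ and all small $s>0$. Now (4.2) forces $G(t,z)=0$, that is, $R_\nu(x,p)\in\mathcal X(p)$. Finally,

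$$\|R_\nu(x,p)-x\|\le\sqrt N\max_k\|\omega_k-x\|\;|t|\le\kappa\,\psi(x,p)$$

for a constant $\kappa$. If $J=1$, there is only one map $W_\nu$. ■

We specialize the theorem to the constraints of a nonlinear program,

$$x\in\Omega,\qquad h(x,p)=0,\qquad g(x,p)\le0. \tag{4.3}$$

**Corollary 4.1** *Let $\Omega$ be closed and convex, and let $h,g$ be Lipschitzian near $z^*$. Let $h$ be strictly differentiable in $x$, and let the active components of $g$ be approximately convex in $x$. Suppose that there is no nonzero $(\lambda,\mu)$, $\mu\ge0$, such that*

$$0\in\sum_i\lambda_i\nabla_xh_i(z^*)+\sum_j\mu_j\,\partial^ag_j(\cdot,p^*)(x^*)+\mathcal N_\Omega(x^*)$$

*and such that some sequence $z^k\to z^*$ in $\Omega\times\mathbb P$ satisfies $\lambda_ih_i(z^k)>0$ for all $\lambda_i\ne0$ and $g_j(z^k)>0$ for all $\mu_j>0$.*

*Then (4.3) has a Lipschitzian error bound with one branch. In particular, a Lipschitzian solution $x(p)$ of (4.3) passes through every feasible pair near $z^*$, with a common domain and a common Lipschitz constant.*

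**Proof.** Assumption (A) holds with $J=1$. Let $\eta=(\lambda,\mu)$ satisfy property (2) of Definition 4.1. For large $k$, the components of $y^k$ that belong to equalities, or to indices with $\mu_j>0$, vanish. So the hypothesis implies quasinormality with respect to $x$, and Theorem 4.1 applies. ■

For instance, the moving cusp $p_2-(x_1-p_1)^2\le x_2\le p_2$ satisfies the hypothesis at the origin, since its two inequalities cannot be violated together. The Mangasarian–Fromovitz condition fails there.

## 5 Error bounds and Lipschitzian error bounds

In each of the following two cases, quasinormality can be replaced by (1.1).

**(C1)** $\mathbb X$ is finite dimensional.

**(C2)** $\Omega=\mathbb X$, and $F$ is strictly differentiable in $x$.

We first transfer Theorem 3.2 to functions on $\mathbb X$ that are almost constant along a subspace of finite codimension.

**Lemma 5.1** *Let $\Phi=\min_{j\le J}\Phi_j$, where each $\Phi_j$ is Lipschitzian near $z^*$ and approximately convex in $x$. Let $x^*$ be a local minimizer of $\Phi(\cdot,p^*)$. Suppose that there is a closed subspace $\mathbb X_1$ of finite codimension such that, for every $\gamma>0$,*

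$$|\Phi(x,p)-\Phi(x',p)|\le\gamma\|x-x'\| \tag{5.1}$$

*whenever $x-x'\in\mathbb X_1$ and $(x,p),(x',p)$ are close enough to $z^*$.*

*Then for every $\theta>0$ there are $\alpha,C>0$, a neighborhood $U$ of $x^*$, and finitely many Lipschitzian maps $R_\nu$ defined near $z^*$ (one if $J=1$) such that, for each $(x,p)$ near $z^*$, some $w=R_\nu(x,p)$ satisfies:*

(a) $\Phi(w,p)+\alpha\|w-x\|\le\Phi(x,p)$;

(b) $\Phi(w,p)\le\Phi(u,p)+\theta\|u-w\|$ *for all* $u\in U$;

(c) $\|w-x^*\|\le C\big(\|x-x^*\|+\varrho(p,p^*)\big)$.

**Proof.** Choose bounded linear maps $B:\mathbb R^N\to\mathbb X$ and $\Pi:\mathbb X\to\mathbb R^N$ such that $d-B\Pi d\in\mathbb X_1$ for all $d$. Let $c\ge1$ bound the norms of $B$, $\Pi$ and $I-B\Pi$. Let $K$ be a common Lipschitz constant of the $\Phi_j$ near $z^*$. Put $\gamma=\theta/(2c)$, and take $\epsilon$ and $\alpha'$ from Theorem 3.2 for the parameters $(N,J,cK,\gamma)$.

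Fix a ball $U_0$ around $x^*$ on which $x^*$ minimizes $\Phi(\cdot,p^*)$ and on which, for $p$ near $p^*$, (5.1) holds and the $\Phi_j(\cdot,p)$ are $K$-Lipschitzian and $(\epsilon/c)$-convex. Choose $Q=[-r,r]^N$ so small that $x+BQ\subseteq U_0$ for all $x$ near $x^*$. Put

$$H_j(t):=\Phi_j(x+Bt,p),\qquad R_\nu(x,p):=x+BW_\nu(H_1,\dots,H_J,0).$$

The maps $R_\nu$ are Lipschitzian.

Let $t$ be the Ekeland point provided by Theorem 3.2, and let $w=x+Bt$. Since $\Phi(w,p^*)\ge\Phi(z^*)$,

$$\alpha'|t|\le\Phi(x,p)-\Phi(w,p)\le K\|x-x^*\|+2K\varrho(p,p^*).$$

This proves (a), with $\alpha=\alpha'/c$, and (c).

It also shows that, for a small fixed ball $U\subseteq U_0$ and all $(x,p)$ near $z^*$, the point $t':=t+\Pi(u-w)$ lies in $Q$ for every $u\in U$. The points $u$ and $x+Bt'$ differ by an element of $\mathbb X_1$ of norm at most $c\|u-w\|$. Hence

$$\Phi(w,p)\le\Phi(x+Bt',p)+\gamma|t'-t|\le\Phi(u,p)+2\gamma c\|u-w\|,$$

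which is (b). ■

**Theorem 5.1** *Suppose that (A) and one of (C1), (C2) hold. Then the following are equivalent:*

(i) *the uniform error bound (1.1) holds;*

(ii) *the constraint system has a Lipschitzian error bound at $z^*$ with finitely many branches.*

*If $\Lambda$ is convex, one branch suffices in (ii).*

**Proof.** Clearly (ii) implies (i). Assume (i), and put

$$\Psi(x,p):=\psi(x,p)+\operatorname{dist}_\Omega(x)=\min_j\big\{\psi_j(x,p)+\operatorname{dist}_\Omega(x)\big\}.$$

Apply (1.1) at a point of $\Omega$ within distance $2\operatorname{dist}_\Omega(x)$ of $x$, and enlarge the constant. We obtain $\kappa_1>0$ such that, for every $(x,p)\in\mathbb X\times\mathbb P$ near $z^*$,

$$\text{there is }u\in\mathcal X(p)\text{ with }\|u-x\|\le\kappa_1\Psi(x,p). \tag{5.2}$$

By Proposition 2.2, Lemma 5.1 applies to $\Phi=\Psi$. We take $\mathbb X_1=\{0\}$ in case (C1) and $\mathbb X_1=\ker\nabla_xF(z^*)$ in case (C2). Use the lemma with $\theta=1/(2\kappa_1)$, and let $w=R_\nu(x,p)$ be the point that it provides.

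Let $u$ be given by (5.2) at $(w,p)$. By (c), $u\in U$ when $(x,p)$ is close enough to $z^*$. Then (b) gives $\Psi(w,p)\le\frac12\Psi(w,p)$, so $w\in\mathcal X(p)$. For $x\in\Omega$, (a) gives $\|w-x\|\le\alpha^{-1}\psi(x,p)$. ■

For smooth cone constrained systems, including the constraint $H(x,p)\in\mathcal S^l_-$ of a nonlinear semidefinite program, every sufficient condition for Robinson stability is therefore a sufficient condition for a Lipschitzian implicit function. For smooth complementarity constraints, (1.1) implies that a neighborhood of $p^*$ is covered by finitely many relatively closed sets, on each of which one Lipschitzian map is feasible. No error bound is assumed for the individual pieces $\Lambda_j$.

The following examples explain the form of the results.

**Example 5.1** (Approximate convexity and the number of branches.) Let $x,p\in\mathbb R$ and $\mathcal X(p)=\{x\mid|x|\ge p\}$. There is no Lipschitzian error bound with one branch at the origin. Indeed, for small $p>0$ a continuous $R(\cdot,p)$ would fix $\pm p$ and omit $(-p,p)$.

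The system can be written as $p-|x|\le0$. Then $\Lambda$ is convex and the origin is quasinormal with respect to $x$, but $F$ violates (A). It can also be written as $(x,p)\in\Lambda$ with $\Lambda$ a union of two half-planes. Then Theorem 4.1 applies, and more than one branch is needed.

**Example 5.2** (The error bound is insufficient outside (C1) and (C2).) Let $E$ be a closed uncomplemented subspace of $\ell_3$. A reflexive subspace that is a Lipschitzian retract is complemented ([17], [7, Chapter 7]). So $E$ is not a Lipschitzian retract of $\ell_3$. Nor is there such a retraction $R$ near $0$, since $x\mapsto r^{-1}\|x\|R(rx/\|x\|)$ would extend it for small $r$.

The convex inequality $\operatorname{dist}_E(x)\le0$ thus satisfies (A) and (1.1), but has no Lipschitzian error bound with one branch. The same holds for the linear constraint $s\le0$ on $\Omega=\{(x,s)\mid\operatorname{dist}_E(x)\le s\}$, as one sees by composing with $x\mapsto(x,\operatorname{dist}_E(x))$. Hence Theorem 4.1 does not follow from the error bound of [15]. The quotient map $\ell_3\to\ell_3/E$ shows that the finite dimension of $\mathbb Y$ cannot be dropped either, even under Robinson's condition.

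**Example 5.3** (No differentiable implicit function.) The linear system $x\ge p$, $x\ge-p$ satisfies Robinson's condition. No solution $x(p)$ with $x(0)=0$ is differentiable at $0$.

## 6 Sensitivity analysis

Lipschitzian continuation of a KKT point is classically obtained from linear independence and a strong second order condition [22]. Some such hypothesis is needed: $x=0$ minimizes $px$ over $[-1,1]$ for $p=0$, and there is no stationary point near it for $p\ne0$. We show that (1.1) suffices once an arbitrarily small error in stationarity is allowed. Feasibility and complementarity remain exact.

**Theorem 6.1** *Suppose that (A) and (1.1) hold, and that $x^*$ is a local minimizer of $(\mathrm{MPGC}_{p^*})$. Assume either (C1) with $f$ approximately convex in $x$, or (C2) with $f$ strictly differentiable in $x$.*

*Then for every $\theta\in(0,1]$ there are $C>0$, a neighborhood $U$ of $x^*$, and finitely many Lipschitzian maps $x_\nu(\cdot)$ defined near $p^*$ such that, for each $p$ near $p^*$, some $w=x_\nu(p)$ satisfies*

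$$w\in\mathcal X(p),\qquad\|w-x^*\|\le C\varrho(p,p^*),$$

$$f(w,p)\le f(u,p)+\theta\|u-w\|\qquad\forall u\in\mathcal X(p)\cap U.$$

*If $\Lambda$ is convex, one map suffices.*

**Proof.** Let $\Psi$ and $\kappa_1$ be as in (5.2), and let $K_f$ be a Lipschitz constant of $f$ near $z^*$. Put

$$\lambda:=\kappa_1(K_f+2),\qquad\Phi:=f+\lambda\Psi .$$

For $(x,p)$ near $z^*$, the feasible point $u$ in (5.2) satisfies

$$\Phi(u,p)=f(u,p)\le f(x,p)+K_f\|u-x\|\le\Phi(x,p)-2\|u-x\|. \tag{6.1}$$

In particular, $x^*$ is a local minimizer of $\Phi(\cdot,p^*)$.

The function $\Phi$ is the minimum of the functions $f+\lambda(\psi_j+\operatorname{dist}_\Omega)$, which are approximately convex in $x$. Condition (5.1) holds with $\mathbb X_1=\{0\}$ in case (C1), and with $\mathbb X_1=\ker\nabla_xf(z^*)\cap\ker\nabla_xF(z^*)$ in case (C2). Apply Lemma 5.1 and set $x_\nu(p):=R_\nu(x^*,p)$.

Let $w=x_\nu(p)$ be the point provided by the lemma. Property (c) gives the estimate for $\|w-x^*\|$. Let $u$ be given by (5.2) at $(w,p)$. It belongs to $U$ when $p$ is near $p^*$. Then (b) and (6.1) give $2\|u-w\|\le\theta\|u-w\|$, so $w=u$ is feasible. The last assertion is (b) restricted to feasible points. ■

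**Corollary 6.1** *In Theorem 6.1, suppose in addition that $\Omega=\mathbb X$ and that $f,F$ are Fréchet differentiable in $x$ near $z^*$. There is $\lambda>0$, independent of $\theta$, such that the following holds for $p$ near $p^*$ and the point $w=x_\nu(p)$ constructed there. For every piece $\Lambda_j$ containing $F(w,p)$ there is a multiplier $\eta$ with*

$$\eta\in\mathcal N_{\Lambda_j}(F(w,p)),\qquad\|\eta\|\le\lambda,\qquad\|\nabla_xf(w,p)+\nabla_xF(w,p)^*\eta\|\le\theta .$$

**Proof.** Take $\lambda$ from the preceding proof. We have $\psi_j\ge\psi$, with equality at $(w,p)$. By Lemma 5.1(b), $w$ is therefore a local minimizer of $f(\cdot,p)+\lambda\psi_j(\cdot,p)+\theta\|\cdot-w\|$. Consequently the continuous convex function

$$d\mapsto\langle\nabla_xf(w,p),d\rangle+\lambda\operatorname{dist}_{\Lambda_j}\big(F(w,p)+\nabla_xF(w,p)d\big)+\theta\|d\|$$

has nonnegative directional derivatives at $0$, and so attains its minimum there. The sum and chain rules of convex analysis give $\eta$. ■

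By Theorem 4.1, hypothesis (1.1) in both statements is satisfied whenever $z^*$ is quasinormal with respect to $x$.
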